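\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for Distributed Learning Under Distributional Shifts and Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed learner may face both test data that differ from its training data and workers that send false messages. Zhou, Xu, Wang, and Tian meet these two threats by combining Wasserstein robust training with norm-based screening, and they bound the error of the resulting algorithm for nonconvex, convex, and strongly convex losses. We give a short, self-contained proof of all three bounds, with the same step sizes and constants. The main step is to freeze the worst-case perturbation and complete a square. This yields the gradient of the robust objective and its descent inequality together, without Danskin's theorem or any regularity of the maximizer. The convex bound then follows from one induction, and the strongly convex bound from a four-point identity.
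\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a server trains a model with the help of many workers, two things can go wrong. The data met after training may follow a shifted distribution, and some workers may be byzantine, meaning that they report whatever they please. Zhou, Xu, Wang, and Tian \cite{Zhou} handle the first problem with the robust loss of \cite{Sinha}, and the second by discarding the longest reported gradients. Their main result is a convergence guarantee in three parts \cite[Theorems 2--4]{Zhou}.

The weight of their proof lies in three places. First, all three parts depend on the smoothness of an objective defined by a supremum. This is obtained by quoting an envelope formula for the gradient, proving that the maximizer is Lipschitz in the model, deducing that the gradient is Lipschitz, and applying the descent lemma. Second, the convex part splits into two cases, one settled by summing reciprocals and the other by a separate contradiction argument. Third, the strongly convex part quotes a co-coercivity theorem.

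\textbf{Our work.}
The iteration needs only a quadratic bound on the values of the objective, and we prove that bound directly. We never compare the maximizers at two different models, and we never show that the gradient of the objective is Lipschitz. The contributions are as follows:
\begin{enumerate}
\item One completed square replaces the envelope formula and both Lipschitz estimates (Lemma 1). This simplifies the proof of each of the three theorems.
\item One induction replaces both cases of the convex analysis (Theorem 3).
\item The strongly convex rate is read off from the same quadratic bound, using an identity from \cite{Wachsmuth} in place of co-coercivity (Theorem 4).
\end{enumerate}
The convergence bounds themselves belong to \cite{Zhou}, and we keep its numbering. We take for granted only the mean value inequality, the elementary properties of convex and strongly convex functions, and the Taylor bound $|g(y+u)-g(y)-\langle\nabla g(y),u\rangle|\le\frac L2\|u\|^2$ for a function $g$ with $L$-Lipschitz gradient.

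\textbf{Notations.}
Models and data range over Euclidean spaces, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

\section{Related Work}
\subsection{Smoothness of the Robust Loss}
The smoothness argument in \cite{Zhou} comes from \cite[Lemma 1]{Sinha}. The same route, through a Lipschitz maximizer and Danskin's theorem, is standard in minimax optimization \cite{Lin}, and recent work still draws on it \cite[Appendix A]{Zhang}. We instead weigh quadratic growth at one maximizer against the Lipschitz constant of a difference of two objectives. That device is familiar in perturbation analysis \cite[Chapter 4]{Bonnans}. Here it is applied to optimal values, where it delivers the constant of \cite{Sinha} at once.

The four-point identity in Appendix \ref{app_F} is the one used by D.~Wachsmuth and G.~Wachsmuth \cite[Lemma 2.1]{Wachsmuth} in their proof of the Baillon--Haddad theorem. The contraction factor that we obtain from it is classical \cite{Nesterov}.

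\subsection{Descent With Inexact Gradients}
Robust aggregation produces a gradient with both relative and additive error. Descent under such errors is analyzed in \cite{Ajalloeian,Vasin}, and Gaucher, Dieuleveut, and Hendrikx \cite{Gaucher} develop this into a general approach to byzantine robustness. Our Appendix \ref{app_D} is the usual calculation of this kind, which \cite{Zhou} also makes.

These works assume a smooth objective, so they leave the first difficulty above in place. Moreover, the results of \cite{Vasin,Vernimmen} for general convex functions concern purely relative error, and the gradient descent bound in \cite{Gaucher} concerns function values at a smaller step size than that of Theorem 4. We know of no earlier complete proof of the three theorems other than the one in \cite{Zhou}.

\section{Norm-based Screening (NBS)}
Let $0\le\beta<1$, with $\beta m$ an integer. Given vectors $g_1,\ldots,g_m$, let $\mathcal U$ index the $(1-\beta)m$ shortest, with ties broken arbitrarily. NBS returns $G=\frac1{|\mathcal U|}\sum_{i\in\mathcal U}g_i$. Filters of this type were studied in \cite{Gupta,Ghosh}. The following estimate is Theorem 1 of \cite{Zhou}, whose argument we condense in Appendix \ref{app_A}.

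\begin{theorem}
Let $\mathcal M$ be a set of $(1-\alpha)m$ indices, where $\alpha\le\beta$. For every vector $S$,
\begin{equation}
\|G-S\|\le\frac{2\alpha}{1-\beta}\|S\|+\max_{i\in\mathcal M}\|g_i-S\|.
\end{equation}
\end{theorem}

\section{Problem Statement}
\textbf{Basic setting.}
The samples $x_1,\ldots,x_N$ are divided equally among $m$ workers, each of which communicates with a server.

\textbf{Learning goal.}
Given a loss $f$, a transportation cost $c$, and a penalty $\lambda$, the server wishes to minimize
\begin{equation}
\begin{split}
F(\theta)&=\frac1N\sum_{j=1}^N\phi_\lambda(\theta;x_j),\\
\phi_\lambda(\theta;x)&=\sup_z\{f(\theta;z)-\lambda c(z,x)\}.
\end{split}
\end{equation}
As in \cite{Zhou}, $F$ is taken to have a global minimizer $\theta^*$.

\textbf{Byzantine attack.}
An unknown set $\mathcal M$ of $(1-\alpha)m$ workers is honest. No restriction is placed on the messages of the others.

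\section{The Algorithm}
We recall Algorithm 2 of \cite{Zhou}. It starts from $\theta_0$ and uses a step size $\eta$ and a screening fraction $\beta\ge\alpha$. Each round $t=0,\ldots,T-1$ has three steps.

\textbf{$\varepsilon$-approximation.}
Let $z_j^*(\theta)$ attain the supremum in $\phi_\lambda(\theta;x_j)$. For each of its samples, an honest worker finds a point $z_j^\varepsilon(\theta_t)$ within distance $\varepsilon$ of $z_j^*(\theta_t)$.

\textbf{Gradient computation.}
That worker reports the average of $\nabla_\theta f(\theta_t;z_j^\varepsilon(\theta_t))$ over its samples.

\textbf{Robust aggregation.}
The server applies NBS to the $m$ reports, obtains $G_t$, and sets $\theta_{t+1}=\theta_t-\eta G_t$.

\section{Convergence Analysis}
\subsection{Preliminaries}
All the assumptions below are those of \cite{Zhou}. We write
\begin{equation*}
S(\theta)=\frac1N\sum_{j=1}^N\nabla_\theta f(\theta;z_j^*(\theta)),\qquad S_t=S(\theta_t).
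\end{equation*}

\textit{Assumption 1:} The map $\nabla_\theta f$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L_{\theta z}$-Lipschitz in $z$. The map $\nabla_z f$ is $L_{z\theta}$-Lipschitz in $\theta$ and $L_{zz}$-Lipschitz in $z$.

\textit{Assumption 2:} Each $c(\cdot,x)$ is $1$-strongly convex and has an $L_c$-Lipschitz gradient.

\textit{Assumption 3:} $\lambda>L_{zz}$.

\textit{Assumption 4:} $\|\nabla_\theta f(\theta_t;z_j^*(\theta_t))-S_t\|\le\sigma$ for all $j$ and $t$.

The results involve three constants:
\begin{gather*}
L_F=L_{\theta\theta}+\frac{L_{\theta z}L_{z\theta}}{\lambda-L_{zz}},\\
C_\alpha=\frac{2\alpha}{1-\beta},\qquad \Delta=L_{\theta z}\varepsilon+\sigma.
\end{gather*}
The first lemma describes the objective and the second describes the server's update. They are proved in Appendices \ref{app_B} and \ref{app_C}.

\begin{lemma}
Under Assumptions 1--3, each $z_j^*(\theta)$ exists and is unique, and for all $\theta$ and $u$,
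\begin{equation}\label{quad}
|F(\theta+u)-F(\theta)-\langle S(\theta),u\rangle|\le\frac{L_F}2\|u\|^2.
\end{equation}
In particular, $F$ is differentiable and $\nabla F=S$.
\end{lemma}

\begin{lemma}
Under Assumptions 1--4, in every round,
\begin{equation}
\|G_t-S_t\|\le C_\alpha\|S_t\|+\Delta.
\end{equation}
\end{lemma}

\subsection{Main Theorems}
\subsubsection{Nonconvex Losses}
Without convexity, the guarantee concerns the average squared gradient. See Appendix \ref{app_D} for the proof.

\begin{theorem}
Let Assumptions 1--4 hold, let $\eta=1/L_F$, and let $0<r<C_\alpha^{-2}-1$ (any $r>0$ if $\alpha=0$). Put
\begin{equation*}
a=1-(1+r)C_\alpha^2>0,\qquad b=(1+1/r)\Delta^2.
\end{equation*}
Then
\begin{equation}\label{nonconvex}
\frac1T\sum_{t=0}^{T-1}\|\nabla F(\theta_t)\|^2\le\frac{2L_F[F(\theta_0)-F(\theta^*)]}{aT}+\frac ba.
\end{equation}
\end{theorem}

\subsubsection{Convex Losses}
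Two more assumptions give a bound on the final objective value, proved in Appendix \ref{app_E}.

\textit{Assumption 5:} Each $f(\cdot;z)$ is convex.

\textit{Assumption 6:} For some $k$ and all $t<T$, the distance $\|\theta_t-\theta^*\|$ is at most $D=k\|\theta_0-\theta^*\|$.

\begin{theorem}
Let Assumptions 1--6 hold, and take $\eta,r,a,b$ as in Theorem 2. Then
\begin{equation}\label{convex}
F(\theta_T)-F(\theta^*)\le\max\left\{\frac{4L_FD^2}{aT},\ D\sqrt{\frac{2b}a}+\frac b{2L_F}\right\}.
\end{equation}
\end{theorem}

\subsubsection{Strongly Convex Losses}
Strong convexity controls the distance to the minimizer, as shown in Appendix \ref{app_F}.

\textit{Assumption 7:} $F$ is $\lambda_F$-strongly convex, with $\lambda_F>0$.

\begin{theorem}
Let Assumptions 1--4 and 7 hold, and put
\begin{equation*}
\eta=\frac2{L_F+\lambda_F},\qquad \rho=\frac{2L_FC_\alpha+L_F-\lambda_F}{L_F+\lambda_F}.
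\end{equation*}
Then
\begin{equation}\label{general}
\|\theta_T-\theta^*\|\le\rho^T\|\theta_0-\theta^*\|+\eta\Delta\sum_{t=0}^{T-1}\rho^t.
\end{equation}
In particular, if $C_\alpha<\lambda_F/L_F$, then $\rho<1$ and
\begin{equation}\label{strong}
\|\theta_T-\theta^*\|\le\rho^T\|\theta_0-\theta^*\|+\frac\Delta{\lambda_F-L_FC_\alpha}.
\end{equation}
\end{theorem}

\noindent\textbf{Observations.}
Inequalities (\ref{nonconvex}), (\ref{convex}), and (\ref{strong}) are exactly the three bounds of \cite{Zhou}. The hypothesis $\alpha<\frac13$ stated there is automatic in Theorems 2 and 3, because an admissible $r$ exists only when $2\alpha+\beta<1$.

For (\ref{strong}), the hypothesis printed in \cite{Zhou} is $\alpha<1/(1+2L_F/\lambda_F)$, which is the condition $C_\alpha<\lambda_F/L_F$ at $\beta=\alpha$. For larger $\beta$ the latter condition has to be understood, and Appendix F of \cite{Zhou} does impose it. Without it, the right side of (\ref{strong}) is either undefined, or negative when $\theta_0=\theta^*$ and $\Delta>0$. Inequality (\ref{general}) holds for every $\beta\ge\alpha$.

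\subsection{The Breakpoint of NBS}
A variant of the sign-reversing attack in \cite[Section VI-C]{Zhou} shows that these short arguments can be tight. On the real line, take $f(\theta;z)=\theta z$, $c(z,x)=\frac12(z-x)^2$, $\lambda=1$, and all $x_j=0$. Then $F(\theta)=\theta^2/2$, $L_F=\lambda_F=\eta=1$, and $\Delta=\varepsilon$.

Suppose that $\alpha>0$, $\alpha+\beta\le1$, and $\theta_0>0$. Let $\beta m$ honest workers report $\theta_t+\varepsilon$, the other honest workers $\theta_t-\varepsilon$, and the byzantine workers $-(\theta_t+\varepsilon)$. If ties are broken by discarding the first group, then $G_t=(1-C_\alpha)\theta_t-\varepsilon$, so
\begin{equation*}
\theta_{t+1}=C_\alpha\theta_t+\varepsilon.
\end{equation*}
Thus (\ref{general}) is an equality. If $\alpha\ge\frac13$, then $C_\alpha\ge1$ and no progress is made. If $C_\alpha<1$, the squared gradient tends to $\Delta^2/(1-C_\alpha)^2$, which is the term $b/a$ of (\ref{nonconvex}) at $r=1/C_\alpha-1$.

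\subsection{Discussion}
\textbf{What has been removed.}
In the earlier proof the formula for $\nabla F$ is a quoted input to the smoothness argument. Here it is a consequence of (\ref{quad}), and even the continuity of $z_j^*(\theta)$ is never needed. The eighteen numbered displays of the convex analysis become two. In the strongly convex case, one identity bounds both the exact gradient step and the size of the gradient.

\textbf{What has been kept.}
Appendices \ref{app_A}, \ref{app_C}, and \ref{app_D} follow the ideas of \cite{Zhou} in fewer words. They are included to make the proof complete.

\textbf{Unused regularity.}
No second derivative appears in the proof, and neither does the gradient of $c$. The theorems therefore also hold for nonsmooth costs such as $\frac12\|z-x\|^2+\|z-x\|_1$.

\section{Conclusion}
The three guarantees of \cite{Zhou} follow from a quadratic bound on the robust objective and a linear bound on the screening error. Proving the quadratic bound with the perturbation frozen removes the sensitivity analysis of the inner problem, at no cost in the constants.

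\appendices

\section{Proof of Theorem 1}\label{app_A}
Let $\gamma=\max_{i\in\mathcal M}\|g_i-S\|$. The inputs indexed by $\mathcal M$ have norm at most $\|S\|+\gamma$. Since $|\mathcal M|\ge|\mathcal U|$, so do the $|\mathcal U|$ shortest inputs. Hence a retained input is within $\gamma$ of $S$ if its index is in $\mathcal M$, and within $\gamma+2\|S\|$ otherwise. The second kind make up at most a fraction $\alpha/(1-\beta)$ of $\mathcal U$, and averaging gives the claim.

\section{Proof of Lemma 1}\label{app_B}
Fix $\theta$, $u$, and a sample $x$. Put $h(\theta,z)=f(\theta;z)-\lambda c(z,x)$ and $\mu=\lambda-L_{zz}>0$. By Assumptions 1 and 2, $h(\theta,\cdot)$ is $\mu$-strongly concave. It therefore has a unique maximizer $z^*$, and for any $z$, with $s=\|z-z^*\|$,
\begin{equation*}
h(\theta,z)-h(\theta,z^*)\le-\frac\mu2s^2.
\end{equation*}
Replacing $\theta$ by $\theta+u$, with $z^*$ held fixed, changes the left side by
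\begin{equation*}
f(\theta+u;z)-f(\theta+u;z^*)-f(\theta;z)+f(\theta;z^*).
\end{equation*}
This is an increment of $f(\cdot;z)-f(\cdot;z^*)$, whose gradient has norm at most $L_{\theta z}s$. It is also an increment of $f(\theta+u;\cdot)-f(\theta;\cdot)$, whose gradient has norm at most $L_{z\theta}\|u\|$. So it is at most $\ell s\|u\|$, where $\ell=\min\{L_{\theta z},L_{z\theta}\}$. Taking the supremum over $z$ and completing the square gives
\begin{equation}\label{frozen}
\begin{split}
0&\le\phi_\lambda(\theta+u;x)-h(\theta+u,z^*)\\
&\le\sup_s\Big\{\ell s\|u\|-\frac\mu2s^2\Big\}\le\frac{L_{\theta z}L_{z\theta}}{2\mu}\|u\|^2.
\end{split}
\end{equation}
By the Taylor bound for $f(\cdot;z^*)$, the value $h(\theta+u,z^*)$ is within $\frac12L_{\theta\theta}\|u\|^2$ of $\phi_\lambda(\theta;x)+\langle\nabla_\theta f(\theta;z^*),u\rangle$. Combining this with (\ref{frozen}) and averaging over the samples proves (\ref{quad}).

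\section{Proof of Lemma 2}\label{app_C}
By Assumptions 1 and 4, each $\nabla_\theta f(\theta_t;z_j^\varepsilon(\theta_t))$ is within $L_{\theta z}\varepsilon+\sigma=\Delta$ of $S_t$. So is each honest report, being an average of such vectors. Now apply Theorem 1 with $S=S_t$.

\section{Proof of Theorem 2}\label{app_D}
Apply (\ref{quad}) with $u=-G_t/L_F$. Then use Lemma 2 and the inequality $(x+y)^2\le(1+r)x^2+(1+1/r)y^2$:
\begin{equation}\label{descent}
\begin{split}
2L_F[F(\theta_{t+1})-F(\theta_t)]&\le\|G_t-S_t\|^2-\|S_t\|^2\\
&\le b-a\|S_t\|^2.
\end{split}
\end{equation}
Summing over $t<T$ and using $F(\theta_T)\ge F(\theta^*)$ gives (\ref{nonconvex}).

\section{Proof of Theorem 3}\label{app_E}
We may assume $D>0$, since otherwise we can enlarge $D$ and pass to the limit. Put $e_t=F(\theta_t)-F(\theta^*)$, $K=4L_FD^2/a$, and $B=b/(2L_F)$. Suprema and averages preserve convexity, so $F$ is convex and $0\le e_t\le\langle S_t,\theta_t-\theta^*\rangle\le D\|S_t\|$ for $t<T$. Hence (\ref{descent}) gives
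\begin{equation}\label{rec}
e_{t+1}\le e_t-2e_t^2/K+B.
\end{equation}
Call an index $t$ \emph{bad} if $te_t>K$ and $e_t>\sqrt{KB}+B$. The theorem says that $T$ is not bad. Since $0$ is not bad, it suffices to show that $t<T$ is bad whenever $t+1$ is.

Let $t+1$ be bad. By (\ref{rec}), $e_t\ge e_{t+1}-B>\sqrt{KB}$. Thus $B<e_t^2/K$, and (\ref{rec}) yields
\begin{equation}\label{rec2}
e_{t+1}\le e_t(1-e_t/K).
\end{equation}
In particular $e_t\ge e_{t+1}$, so $e_t$ exceeds both $\sqrt{KB}+B$ and $K/(t+1)$. The last factor in (\ref{rec2}) is then below $t/(t+1)$, so $te_t\ge(t+1)e_{t+1}>K$. Hence $t$ is bad.

\section{Proof of Theorem 4}\label{app_F}
By Lemma 1 and Assumption 7, the remainder $R(\theta,u)=F(\theta+u)-F(\theta)-\langle S(\theta),u\rangle$ lies between $\frac12\lambda_F\|u\|^2$ and $\frac12L_F\|u\|^2$. Also $S(\theta^*)=0$. Put $d=\theta_t-\theta^*$. If $u+v=d$, then $\theta^*+u=\theta_t-v$ and $\theta^*+v=\theta_t-u$. All values of $F$ therefore cancel in the following identity:
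\begin{equation*}
\begin{split}
\langle S_t,u-v\rangle&=R(\theta^*,u)+R(\theta_t,-u)\\
&\quad-R(\theta^*,v)-R(\theta_t,-v)\\
&\le L_F\|u\|^2-\lambda_F\|v\|^2.
\end{split}
\end{equation*}
Take $u=(d+w)/2$ and $v=(d-w)/2$ with $\|w\|=\|d\|$. Their squared norms are $\frac12(\|d\|^2\pm\langle d,w\rangle)$, so multiplying by $\eta$ gives
\begin{equation*}
\langle\eta S_t-d,w\rangle\le q\|d\|^2,\qquad q=\frac{L_F-\lambda_F}{L_F+\lambda_F}.
\end{equation*}
Maximizing over $w$ shows that $\|d-\eta S_t\|\le q\|d\|$ (both sides vanish if $d=0$). It follows that $\eta\|S_t\|\le(1+q)\|d\|$. By Lemma 2,
\begin{equation*}
\begin{split}
\|\theta_{t+1}-\theta^*\|&\le\|d-\eta S_t\|+\eta C_\alpha\|S_t\|+\eta\Delta\\
&\le\big(q+(1+q)C_\alpha\big)\|d\|+\eta\Delta\\
&=\rho\|\theta_t-\theta^*\|+\eta\Delta.
\end{split}
\end{equation*}
Iterating proves (\ref{general}). Since $1-\rho=\eta(\lambda_F-L_FC_\alpha)$, summing the geometric series proves (\ref{strong}).

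\end{document}
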